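# SHORTER FAST SKETCHES FOR DETERMINISTIC FREQUENCY SUMMARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic point query sketch with the $k$-tail guarantee is an $m\times n$ matrix $A$ such that, for every $x\in\mathbb R^n$, each coordinate of $x$ can be estimated from $Ax$ to within $\epsilon\|x_{tail(k)}\|_1$. For $k,\epsilon^{-2}\le n^{1/2-\alpha}$ with $\alpha>0$ fixed, Woodruff's construction has $O((k+\epsilon^{-2})\log n)$ rows and sketching time $O(n(\log(1/\epsilon)+\log\log n))$. With the same range and time, we reduce the number of rows to
$$O\big(\epsilon^{-2}\log n+(k\log n)/\lambda\big),\qquad \lambda=\log(4+\epsilon^2k).$$
This is optimal when $\epsilon$ is below an absolute constant and $k\ge\epsilon^{-2-\beta}$ for a fixed $\beta>0$. This bound uses an exhaustive decoder. If the second term is multiplied by $(\log\lambda)^{11}$, decoding takes polynomially many arithmetic operations, up to an exponentially small additive error. The matrices are sampled at random once and then work for all inputs.

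## References Cited

- [AL] N. Ailon, E. Liberty, Fast dimension reduction using Rademacher series on dual BCH codes, *Discrete Comput. Geom.* 42 (2009).
- [BCDH] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde, Model-based compressive sensing, *IEEE Trans. Inf. Theory* 56 (2010).
- [BCMV] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Smoothed analysis of tensor decompositions, STOC 2014.
- [BIR] R. Berinde, P. Indyk, M. Ružić, Practical near-optimal sparse recovery in the L1 norm, Allerton 2008.
- [CU] L. Carlitz, S. Uchiyama, Bounds for exponential sums, *Duke Math. J.* 24 (1957).
- [DIPW] K. Do Ba, P. Indyk, E. Price, D. Woodruff, Lower bounds for sparse recovery, SODA 2010.
- [Fe] P. Fenwick, A new data structure for cumulative frequency tables, *Softw. Pract. Exp.* 24 (1994).
- [FR] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, 2013.
- [LN] Y. Li, V. Nakos, Deterministic heavy hitters with sublinear query time, arXiv:1712.01971.
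- [LU] F. Lazebnik, V. Ustimenko, Explicit construction of graphs with an arbitrary large girth and of large size, *Discrete Appl. Math.* 60 (1995).
- [NNW] J. Nelson, H. Nguyễn, D. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, arXiv:1206.5725.
- [PR] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, *Mathematika* 40 (1993).
- [PW] E. Price, D. Woodruff, Applications of the Shannon–Hartley theorem to data streams and sparse recovery, ISIT 2012.
- [Re] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992).
- [Sc] R. Schmidt, Multiple emitter location and signal parameter estimation, *IEEE Trans. Antennas Propag.* 34 (1986).
- [Ta] R. Tanner, A recursive approach to low complexity codes, *IEEE Trans. Inf. Theory* 27 (1981).
- [W] D. Woodruff, Fast distributed database frequency summarization, U.S. Patent 9,218,389 (2015).
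- [ZK] Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond, preprint, 2023.

## BACKGROUND

Write $x_{tail(k)}$ for $x$ with its $k$ largest entries in magnitude set to zero. Theorem 2 of [W], like Theorem 5 of [NNW], obtains $\|x'-x\|_\infty\le\epsilon\|x_{tail(k)}\|_1$ for all $x$ from $O(k\log(n/k)+\epsilon^{-2}\log n)$ linear measurements. Li and Nakos [LN] later reduced the decoding time. We know of no published improvement to the term $k\log(n/k)$.

Theorem 8 of [NNW] gives the lower bound
$$m=\Omega\big(k\log(n/k)/\log k\big)\tag{1}$$
whenever $\epsilon$ is below an absolute constant $\epsilon_0$ and $\epsilon^{-2}<n/2$. So for large $k$ there has been a gap of a factor $\log k$.

The upper bound pays $k\log(n/k)$ for sparse recovery with a constant approximation factor. For a large factor $R$, the known lower bound is only $\Omega(k\log(n/k)/\log R)$ [DIPW]. Price and Woodruff [PW] come within a factor $\log^*k$ of this rate for randomized $\ell_2/\ell_2$ recovery, but their guarantee concerns one input fixed in advance.

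## SUMMARY

We keep the two-part scheme of [W, NNW]: recover a sparse approximation, subtract it, and answer point queries on the remainder. We let the first part lose a large factor $R$ and make the second part $R$ times more accurate. With an exhaustive decoder, a routine Gaussian argument then saves a factor $\log R$ in rows.

Most of the work goes into keeping nearly all of this saving with an efficient decoder. Small clusters of coordinates are encoded by tensors with few real parameters, so they can be decoded by solving small polynomial systems. The tensors are placed on a tree with rapidly decreasing weights. Given any estimate of them, the decoder predicts all but a few of their measurements with greater accuracy, and a short outer sketch supplies the rest.

## DETAILED DESCRIPTION

### I. Application

Several servers hold frequency vectors $x^1,x^2,\ldots$ and send $Ax^1,Ax^2,\ldots$ to a coordinator. By linearity the coordinator knows $Ax$ for any sum or difference $x$ of these vectors. It estimates every frequency with an error unaffected by the $k$ largest ones. Each server sends $m$ numbers, so $m$ measures the communication. Since one matrix works for all $x$, later data may depend on earlier answers.

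### II. Results

Assume $k,\epsilon^{-2}\le n^{1/2-\alpha}$ and fix $\beta>0$. The table gives the number of rows up to constants depending on $\alpha,\beta$. Every entry has sketching time $O(n(\log(1/\epsilon)+\log\log n))$. The general statement is Theorem 12.

| Regime | [W] | Here, exhaustive decoder | Here, efficient decoder |
|---|---|---|---|
| $k\ge\epsilon^{-2-\beta}$ | $k\log n$ | $k\frac{\log n}{\log k}$ | $k\frac{\log n}{\log k}(\log\log k)^{11}$ |
| $k\ge\max(\epsilon^{-2-\beta},n^\beta)$ | $k\log n$ | $k$ | $k(\log\log n)^{11}$ |
| $k=\lfloor\epsilon^{-2}\rfloor$, $\epsilon\le n^{-\beta}$ | $k\log n$ | $k\frac{\log n}{\log\log n}$ | $k\frac{\log n}{\log\log n}(\log\log\log n)^{11}$ |

**Conventions.** Logarithms are binary, and time counts operations on real numbers. A *$(k,D)$-sketch* is a matrix $B$ with a decoder that, for every $z$, maps $Bz$ to a vector within $\ell_1$ distance $D\|z_{tail(k)}\|_1$ of $z$.

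An *efficient* decoder also receives a bound $X\ge\|z\|_1$ and a tolerance $0<\zeta<X$. It may incur an extra additive error $\zeta$, and it runs in time polynomial in the dimension and in $\log(2X/\zeta)$. Our iterations and bisections converge geometrically, and we analyze them as if run to the limit. The effect of stopping is accounted for in Lemma 10.

All final matrices can be sampled in polynomial time, and the sampling succeeds with probability at least $1/2$.

### III. Implementation of the Algorithm

#### A. Point queries without a tail guarantee

Parts (i) and (ii) of the first lemma use standard tools (see [AL, NNW]). Part (iii) uses Tanner's graph construction [Ta].

**Lemma 1.** *There is an absolute constant $a\ge1$ such that, for large $n$ and $0<\delta<1/2$, the guarantee $\|x'-x\|_\infty\le\delta\|x\|_1$ for all $x\in\mathbb R^n$ is achievable with a linear decoder and:*

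1. *$O(\delta^{-2}\log n)$ rows and sketching time $O(n(\log(1/\delta)+\log\log n))$;*
2. *$O(\delta^{-2})$ rows and sketching time $O(n\log(1/\delta))$, if $\delta\le n^{-\beta}$ for a fixed $\beta>0$;*
3. *$\delta^{-a}$ rows and sketching time $O(n\log\log n)$, if $n^{-1/a}\le\delta\le1/\log n$.*

**Proof.** Call $A$ *$\delta$-incoherent* if its columns are unit vectors with pairwise inner products at most $\delta$ in magnitude. For such a matrix, $x'=A^TAx$ works.

(i) Pad $n$ to a power of two. Take $m=O(\delta^{-2}\log n)$ independent random rows of the Walsh–Hadamard matrix, scaled by $m^{-1/2}$. Hoeffding's inequality and a union bound give incoherence. At depth $j$ of the fast transform, at most $\min(2^j,m)$ subproblems are needed, each costing $O(n/2^j)$. The total is $O(n\log m)$.

(ii) Let $b=\lceil1/\beta\rceil$, and let $\mathbb F$ be the smallest field of characteristic two with at least $(2b/\delta)^2$ elements. Index the columns by a binary subspace, of size $2^{\lceil\log n\rceil}$, of the polynomials $f(y)=\sum_{j=1}^bc_jy^{2j-1}$ over $\mathbb F$. The entry in row $y\in\mathbb F$ is $|\mathbb F|^{-1/2}(-1)^{\mathrm{Tr}f(y)}$. For nonzero $f$ of this form, $|\sum_y(-1)^{\mathrm{Tr}f(y)}|\le(2b-2)|\mathbb F|^{1/2}$ by [CU], which gives incoherence. The rows are Walsh functions, so one fast transform computes the sketch.

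(iii) Let $q=\lceil\log n\rceil$ and $g=\lceil\log(2/\delta)/\log q\rceil$, and let $d$ be the power of two in $[q^4,2q^4)$. By [LU] there is an explicit $d$-regular graph of girth greater than $2g+2$ with $d^{O(g)}=\delta^{-O(1)}$ edges. For large $a$ this is at most $n$. Take disjoint copies having between $n$ and $2n$ edges in total, and put the coordinates of $x$ on the edges.

At each vertex $v$, apply a $(1/q)$-incoherent matrix from (i) to the incident coordinates, and call the result $y_v$. This matrix has $O(q^2\log q)\le d/q$ rows. The concatenation $y$ therefore has length $O(n/q)$ and is computed in time $O(n\log q)$. Also $\|y\|_1\le2\sqrt d\|x\|_1$. Sketch $y$ by (i) with accuracy $\delta'=\delta/(4gd^{g+1})$. This takes $\delta^{-O(1)}$ rows and time $O(n)$.

If $c_j$ are the columns used at an endpoint $v$ of edge $i$, then
$$x_i=\langle c_i,y_v\rangle-\sum_{j\ni v,\ j\ne i}\langle c_i,c_j\rangle x_j.$$
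Expand each $x_j$ in the same way at its other endpoint, to depth $g$, and drop the remaining $x$-terms. By the girth condition these belong to distinct edges, so they total at most $q^{-g}\|x\|_1\le\delta\|x\|_1/2$. There are at most $gd^g$ terms in $y$, and each is estimated to within $2d\delta'\|x\|_1$. Their total error is also at most $\delta\|x\|_1/2$. ∎

#### B. Sparse recovery with a large approximation factor

We use sparse matching pursuit [BIR], [FR, Chapter 13] in the following form. There is an absolute $\vartheta>0$ with this property. Suppose that, in a left $d$-regular bipartite graph, every set of $j\le3k$ left vertices has at least $(1-\vartheta)dj$ neighbors. Let $E$ be the adjacency matrix divided by $d$. Then a geometrically convergent iteration recovers every $k$-sparse $x$ from $Ex+\xi$ with $\ell_1$ error $O(\|\xi\|_1)$.

**Lemma 2.** *Let $k\le n$ and $F\ge2$. There is an $N\times n$ matrix $E$ with $d=O(1+\log(n/k)/\log F)$ nonzeros per column and $N=O(dkF)$, with the following property. If $B$ is a $(dk,D)$-sketch with $D\ge1$, then $BE$ is a $(k,O(D))$-sketch. Its decoder runs that of $B$ and then sparse matching pursuit.*

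**Proof.** Take $d$ groups of $\lceil3ekF/\vartheta\rceil$ right vertices. Each left vertex picks a random neighbor in each group. A given set of $j\le3k$ left vertices has at least $\vartheta dj$ repeated endpoints with probability at most $(j/(3kF))^{\vartheta dj}$. There are at most $(en/j)^j$ such sets. So expansion holds with probability $0.99$ once $\vartheta d\ge1$ and $F^{\vartheta d}\ge200n/k$.

Let $x=z-z_{tail(k)}$ and $t=\|z_{tail(k)}\|_1$. Then $Ex$ is $dk$-sparse and $\|Ez-Ex\|_1\le t$. The decoder of $B$ thus finds $Ex$ to within $(D+1)t$, and sparse matching pursuit finds $x$ to within $O(Dt)$. ∎

**Lemma 3.** *For $N\ge k$ there is a $(k,O((N/k)^2))$-sketch on $\mathbb R^N$ with at most $8k$ rows.*

**Proof.** We may assume $N>8k$. Put $F=eN/k$, and let $\Phi$ have $8k$ rows of independent $\mathcal N(0,1/(8k))$ entries. With probability $0.99$, $\|\Phi\|\le C\sqrt F$. A fixed unit vector $v$ has $\|\Phi v\|_2\le2\mu$ with probability at most $(4\mu)^{8k}$. The $4k$-sparse unit vectors have a net of mesh $\mu/(C\sqrt F)$ and size at most $(3CF^{3/2}/\mu)^{4k}$. Take $\mu=cF^{-3/2}$ with $c$ small. A union bound gives $\|\Phi v\|_2\ge\mu\|v\|_2$ for all $4k$-sparse $v$.

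The decoder outputs a $2k$-sparse $\hat x$ minimizing $\|\Phi(z-\hat x)\|_2$. Let $x$ consist of the $2k$ largest entries of $z$, and let $t=\|z_{tail(k)}\|_1$. Then $\|z-x\|_2\le t/\sqrt k$, so
$$\|\hat x-x\|_1\le2\sqrt k\,\mu^{-1}\cdot2C\sqrt F\,t/\sqrt k=O(F^2t).\qquad∎$$

#### C. Encoding small clusters

Let $\ell$ be a sufficiently large integer, $\tau=2^\ell$ and $p=\ell+1$. Unsubscripted norms of vectors and tensors are Euclidean. For $\theta\in[-1,1]^p$ put
$$\phi(\theta)=2^{-p/2}\bigotimes_{i=1}^p(1,\theta_i),\qquad\psi(\theta)=\phi(\theta)\otimes\phi(\theta),\qquad\chi(\theta)=\psi(\theta)\otimes\psi(\theta).$$
All three have norm at most 1. For each power of two $w\le\tau$, draw independent uniform points $\theta_u\in[-1,1]^p$, indexed by $u\in\{0,1\}^w$. Abbreviate their images by $\phi_u,\psi_u,\chi_u$. The use of tensor products to strengthen linear independence is familiar from tensor decomposition [BCMV].

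**Lemma 4.** *For each $w$ there is $\kappa=2^{O(w\ell^2)}$ such that, with probability at least $1-1/\tau$, every $2\tau$-sparse vector $c$ satisfies $\|c\|_1\le\kappa\|\sum_uc_u\psi_u\|$.*

**Proof.** Let $f,g$ be vectors with $\|f\|^2+\|g\|^2=1$, and let $y$ be uniform in $[-1,1]$. Then $\mathbb E\|f+yg\|^{-1/2}\le3$. Indeed, if $\|g\|\ge1/2$, the norm is at least $|y-y_0|/2$ for some $y_0$. Otherwise it exceeds $1/3$. Applying this one variable at a time gives $\mathbb E|\langle f,\phi(\theta)\rangle|^{-1/2}\le4^p$ for every unit vector $f$.

Let $\Phi$ have as columns $j\le2^p$ of the vectors $\phi_u$. The product $V$ of its singular values equals the product of the distances of each column from the span of the preceding ones. Each such span is a proper subspace, so $\mathbb EV^{-1/2}\le4^{pj}$. By Markov's inequality and a union bound, with probability at least $1-1/\tau$ all these matrices have $V\ge2^{-(2w+6p)j}$. Their singular values are at most $2^p$. Hence fewer than $j/4$ of them are below $\mu=2^{-8w-28p}$.

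Let $c$ have support of size $j$, and let $\Phi$ be the corresponding matrix. Put $D=\mathrm{diag}(c)$ on this support and $M=\sum_uc_u\psi_u=\Phi D\Phi^T$. Let $Y$ be the span of the right singular vectors of $\Phi$ with singular value at least $\mu$. Then
$$|\langle y',Dy\rangle|\le\mu^{-2}\|M\|\,\|y\|\,\|y'\|\qquad(y,y'\in Y).$$
Suppose more than $j/2$ entries of $c$ exceeded $\mu^{-2}\|M\|$ in magnitude. Since $Y$ has codimension less than $j/4$, some nonzero $y$ supported on these entries would have both $y\in Y$ and $Dy\in Y$. Taking $y'=Dy$ gives a contradiction.

So at least half of the support can be deleted at an $\ell_1$ cost of at most $2\tau\mu^{-2}\|M\|$. The deletion multiplies $\|M\|$ by at most $1+2\tau\mu^{-2}$. After $p+1$ rounds nothing remains, and $\kappa=(1+2\tau\mu^{-2})^{p+1}$ suffices. ∎

Fix points for which the lemma holds for every $w$. Any $2\tau$ or fewer of the $\psi_u$ then have dual vectors $\psi_u^*$ of norm at most $\kappa$, and $\|\psi_u\|\ge1/\kappa$. Contracting with $\psi_u^*$ shows that tensors $T_u$, at most $2\tau$ of them nonzero, satisfy
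$$\sum_u\|T_u\|\le2\tau\kappa^2\Big\|\sum_u\chi_u\otimes T_u\Big\|.\tag{2}$$

**The tensors of a vector.** Place the coordinates at the leaves of a forest of complete binary trees of height $\tau$. For a node $v$ of height $h\ge1$, let $w(v)=w(h)$ be the largest power of two dividing $h$. Let $B(v)$ be the set of descendants of $v$ of height $h-w(h)$, identified with $\{0,1\}^{w(h)}$. This is Fenwick's indexing rule [Fe]. Define
$$T_v(x)=x_v\ \text{ at a leaf},\qquad T_v(x)=\sum_{u\in B(v)}\chi_u\otimes T_u(x)\ \text{ otherwise}.\tag{3}$$

An *atom* of height $h$ is a real multiple of a tensor product of vectors $\chi(\theta)$, with one factor for each binary one of $h$. The points $\theta\in[-1,1]^p$ in an atom are arbitrary. A tensor has *rank at most $q$* if it is a sum of $q$ atoms. If $x$ has at most $q$ nonzeros below $v$, then $T_v(x)$ has rank at most $q$.

The *segment* $Z(v)$ consists of $v$ and its descendants down to and including $B(v)$. If $h-w(h)<h'<h$, then $h'-w(h')\ge h-w(h)$. So arbitrary tensors on $B(v)$ generate, through (3), tensors on all of $Z(v)$. At each height of $Z(v)$, the sum of their norms is at most the corresponding sum on $B(v)$. Note also that every non-leaf $u\in B(v)$ has $w(u)>w(v)$.

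**Lemma 5.** *There are $L=O(\ell^4)$ and $\Gamma_0=2^{O(\ell^2)}$ with the following property. For each $1\le h\le\tau$ and $0\le r\le\log w(h)$, there is a matrix $G_{h,r}$ with $2^rL$ rows and operator norm at most 1, such that $\|T\|\le\Gamma_0\|G_{h,r}T\|$ for all $T$ of height $h$ and rank at most $2^{r+1}$.*

**Proof.** We use a standard covering argument for polynomial images (compare [ZK]). The tensors lie in a space of dimension $M=2^{O(\ell^2)}$. They are values of a polynomial map of degree $O(\ell^2)$ in $\nu=O(2^r\ell^2)$ variables.

By [PR], $s$ polynomials of degree $d$ in $\nu$ variables realize at most $(O(sd))^\nu$ sign patterns. Apply this to the differences between the coordinates of the map and the points of a grid of spacing $1/(12M)$ in $[-1,1]$. It follows that the unit tensors of rank at most $2^{r+1}$ have a net of mesh $1/(12\sqrt M)$ and size $2^{O(2^r\ell^4)}$.

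Take a Gaussian matrix with $2^rL$ rows and entries of variance $1/(2^rL)$. With probability $1-e^{-\Omega(L)}$, it has norm at most $3\sqrt M$ and maps every net point to a vector of norm at least $1/2$. It then maps all the unit tensors in question to vectors of norm at least $1/4$. Divide it by $3\sqrt M$. ∎

We also use Renegar's theorem [Re]: feasibility of $s$ polynomial inequalities of degree $d$ in $\nu$ real variables can be decided in $(sd)^{O(\nu)}$ operations. By bisection on the value and then on the variables, it lets us minimize a polynomial over a box to any desired accuracy.

**Lemma 6.** *Let $v$ have height $h\ge1$, let $w=w(h)$, and let $q=2^r\le w$. There is a procedure, running in time $2^{O(\tau\ell^3)}$ times a polynomial in the number of bits of accuracy, that maps any vector $s$ to $q$ atoms, each attached to a node of $B(v)$. Let $\hat T_u$ be the sum of the atoms attached to $u$. If $s=G_{h,r}T_v(x)+\xi$, where $\|x\|_\infty\le X$ and $x$ has at most $q$ nonzeros below $v$, then*
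$$\sum_{u\in B(v)}\|\hat T_u-T_u(x)\|\le2^{O(w\ell^2)}\|\xi\|.$$

**Proof.** Write $G=G_{h,r}$, $T=T_v(x)$ and $T_u=T_u(x)$. In both minimizations below, the coefficients of the atoms lie in $[-X,X]$.

First minimize $\|G\tilde T-s\|$ over sums $\tilde T$ of $q$ atoms. Since $T$ is feasible, Lemma 5 gives $\|\tilde T-T\|\le2\Gamma_0\|\xi\|$.

Next apply the subspace test of [Sc]. View the tensors as matrices whose rows are indexed by the first factor $\psi$, so that $T=\sum_u\psi_u(\psi_u\otimes T_u)^T$. The column space $Y$ of $\tilde T$ has dimension at most $q$. Let
$$\mathcal L=\{u\in B(v):\mathrm{dist}(\psi_u,Y)<1/\kappa\}.$$
Then $|\mathcal L|\le q$. Otherwise some combination of $q+1$ of these vectors, with coefficients of $\ell_1$ norm 1, would be orthogonal to $Y$. It would have norm less than $1/\kappa$, contrary to Lemma 4.

If $T_u\ne0$, the matrix $T$ maps $\psi_u^*\otimes T_u/\|T_u\|$ to $\|T_u\|\psi_u$. Hence $\|T_u\|\,\mathrm{dist}(\psi_u,Y)\le2\kappa\Gamma_0\|\xi\|$. In particular, $\|T_u\|\le2\kappa^2\Gamma_0\|\xi\|$ for $u\notin\mathcal L$. If $\mathcal L$ is empty, add any node of $B(v)$ to it.

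Finally, try all the at most $q^q$ ways of attaching $q$ atoms to nodes of $\mathcal L$. For each, minimize $\|G\sum_u\chi_u\otimes\hat T_u-s\|$, and return the best solution. The choice $\hat T_u=T_u$ for $u\in\mathcal L$ is feasible, so the minimum is at most $(1+2q\kappa^2\Gamma_0)\|\xi\|$. The tensor $\sum_u\chi_u\otimes(\hat T_u-T_u)$ has rank at most $2q$ and at most $2q$ nonzero summands. Lemma 5 and (2) now give the stated error.

Each minimization has $O(\tau\ell^2)$ variables and constraints and degree $O(\ell^2)$, which gives the running time. ∎

Fix $\Gamma=2^{C\ell^2}\ge\Gamma_0$, with $C$ a large absolute constant, so that the factors in (2) and in Lemma 6 are at most $\Gamma^w$.

#### D. The weighted tree and its decoder

Let $k>\tau$, and suppose the forest has at most $k$ trees. For leaves put $w=1$ and $G_{0,0}=1$. An *array* $s$ has a *block* $s_{v,r}$ for every node $v$ and every $0\le r\le\log w(v)$. For a tensor $T$ of height $h$, write $GT$ for the list of blocks $G_{h,r}T$. The array $Sx$ is given by $(Sx)_v=GT_v(x)$.

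Set
$$\eta=\Gamma^{-6},\qquad\sigma_\tau=1,\qquad\sigma_{h-1}=\sigma_h\,\eta^{(\ell+1)w(h)}.$$
For $v$ of height $h$ and an integer $\rho\ge0$, define
$$|s_v|_\rho=\sigma_h\sum_r\eta^{w(h)\max(r,\rho)}\|s_{v,r}\|,\qquad\|s\|_*=\sum_v|s_v|_0.$$
The weights decay geometrically, and $\sum_{h=1}^\tau w(h)=(\ell/2+1)\tau$. Therefore
$$\|Sx\|_*\le4\|x\|_1,\qquad\log(1/\sigma_0)=O(\tau\ell^4).\tag{4}$$

A *pattern* is an ancestor-closed set of nodes together with a nonempty initial run of blocks at each of them. Its *size* is its number of scalar coordinates. Let $J=30\ell^3kL$, and let $\mathcal M$ be the set of arrays supported on a pattern of size at most $J$. The next lemma is an instance of model-based hard thresholding [BCDH].

**Lemma 7.** *There are $O(J)$ linear measurements from which every array $s$ can be efficiently recovered with $\|\cdot\|_*$-error at most $\Gamma\,\mathrm{dist}_*(s,\mathcal M)$.*

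**Proof.** Multiply each block by its weight, so that $\|s\|_*\le\|s\|_1\le\sqrt{\tau L}\|s\|_*$. Unions of patterns are patterns. A pattern is described by one bit per tree and, for each of its nodes, two bits and a unary block count. So there are $2^{O(J)}$ patterns of size at most $6J$. By Gaussian concentration and a union bound, a scaled Gaussian matrix $\Phi$ with $O(J)$ rows has $\|\Phi_\Omega^T\Phi_\Omega-I\|\le1/8$ on all such patterns $\Omega$.

Every coordinate lies in a pattern of size at most $Q=3\tau L$. Hence any $j=\lfloor J/Q\rfloor\ge1$ coordinates lie in a pattern of size at most $J$. Write $s=y+f$ with $y\in\mathcal M$, and put $t=\|f\|_1$. Move the $j$ largest entries of $f$ into $y$, which is then supported on a pattern of size at most $2J$. Splitting the rest of $f$ into groups of $j$ entries, in decreasing order of magnitude, gives $\|\Phi f\|\le2t/\sqrt j$.

Start from $y_0=0$. Let $y_{i+1}$ be the best Euclidean approximation to $g_i=y_i+\Phi^T(\Phi s-\Phi y_i)$ supported on a pattern of size at most $2J$. It is found by a knapsack computation on the forest. If $\Omega$ is the union of the patterns of $y$, $y_i$ and $y_{i+1}$, then
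$$\|y_{i+1}-y\|\le2\|(g_i-y)_\Omega\|\le\tfrac14\|y_i-y\|+3\|\Phi f\|.$$
The limiting $\ell_1$ error is thus $O(\sqrt{J/j})\,t=O(\sqrt Q)\,t$. In the norm $\|\cdot\|_*$ the approximation factor is $O(Q)\le\Gamma$. ∎

When tokens are placed on nodes, the *load* of $v$ is the number of tokens in its subtree, including those on $v$.

**Lemma 8.** *Place $k'$ tokens. Let $Y$ be a set of non-leaf nodes, each with $\mathrm{load}(v)>w(v)$, whose members on any root-to-leaf path are consecutive. Then $\sum_{v\in Y}w(v)\le2\ell^2k'$.*

**Proof.** Let each $v\in Y$ charge $w(v)/\mathrm{load}(v)$ to every token in its subtree. Fix a token and $1\le j\le\ell$. The nodes that charge it and have load in $(2^{j-1},2^j]$ are consecutive, and they have $w<2^j$. Their heights therefore lie strictly between two consecutive multiples of $2^j$. So their values of $w$ sum to at most $j2^{j-1}$, and they charge at most $j$ in total. Nodes of load greater than $\tau$ charge at most $\ell/2+1$ in total. The sum of these charges is at most $2\ell^2$. ∎

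The main step is the following prediction lemma.

**Lemma 9.** *Let $x$ be $k$-sparse with $\|x\|_\infty\le X$. Given an array $\hat s$, one can compute an array $s'$ with*
$$\mathrm{dist}_*(Sx-s',\mathcal M)\le\frac{\|Sx-\hat s\|_*}{2\Gamma}.$$
*This takes polynomial time in the size of the forest, plus one call to Lemma 6 per non-leaf block.*

**Proof.** Put $e=\|Sx-\hat s\|_*$.

*Step 1: plans.* A *plan* first chooses an ancestor-closed set $O$ of non-leaf nodes. The *frontier* of such a set consists of the nodes outside it that are roots or have their parent in it. The *anchors* of the plan are the frontier nodes of $O$ and, recursively, all nodes of $B(v)$ for each non-leaf anchor $v$. The plan then chooses $q(v)\in\{0,1,2,4,\ldots,w(v)\}$ for each non-leaf anchor. We require
$$\sum_{v\in O}w(v)\le2\ell^2k,\qquad\sum_vq(v)\le2\ell k.\tag{5}$$
Put $\rho(v)=\log q(v)$ when $q(v)\ge1$, and $\rho(v)=0$ at all other nodes.

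At each non-leaf anchor $v$, apply Lemma 6 to $\hat s_{v,\rho(v)}$ to obtain tensors on $B(v)$. Use zero tensors if $q(v)=0$. These generate tensors $T^v_u$ for all $u\in Z(v)$. The *cost* of the plan against an array $s$ is the sum over its non-leaf anchors of
$$\Gamma^{-w(v)}\,|GT^v_v-s_v|_{\rho(v)}+\sum_{u\in Z(v)\setminus\{v\}}|GT^v_u-s_u|_0.\tag{6}$$
Every node occurs in at most two terms. So the costs of one plan against $\hat s$ and against $Sx$ differ by at most $2e$.

The algorithm chooses a plan of least cost against $\hat s$. The contribution (6) depends only on $v$ and $q(v)$, so dynamic programming over the forest with the two budgets (5) finds such a plan.

*Step 2: the chosen plan is cheap.* Put one token on each nonzero coordinate of $x$. Let $O^*$ consist of the non-leaf nodes that, along with all their ancestors, have load greater than their value of $w$. Each non-leaf anchor of $O^*$ has load at most $w$, because $w$ increases from $v$ to $B(v)$. Let $q(v)$ be this load rounded up to a power of two, or zero if the load is zero. A path contains at most $\ell$ non-leaf anchors, so (5) holds by this and Lemma 8.

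For an anchor of this plan of height $h$ with $q(v)\ge1$, let $\xi=(\hat s-Sx)_{v,\rho(v)}$ and $w=w(v)$. By Lemma 6, its contribution to the cost against $Sx$ is at most
$$(\ell+1)\sigma_h\eta^{w\rho(v)}\|\xi\|+4\sigma_{h-1}\Gamma^w\|\xi\|\le(\ell+2)\sigma_h\eta^{w\rho(v)}\|\xi\|.$$
Anchors with $q(v)=0$ contribute nothing. So this plan costs at most $(\ell+2)e$ against $Sx$. It follows that the chosen plan costs at most $(\ell+6)e$ against $Sx$.

From now on, all notation refers to the chosen plan. Let $e_u$ be the sum of the terms involving node $u$ in its cost against $Sx$. Then
$$\sum_ue_u\le(\ell+6)e.\tag{7}$$

*Step 3: the prediction.* Put $T'_u=0$ on $O$ and at frontier leaves, and $T'_u=T^u_u$ at the other frontier nodes. At every remaining node put $T'_u=T^v_u$, where $v$ is the nearest anchor strictly above $u$. Output $s'_u=GT'_u$.

Let $\Delta_u=T_u(x)-T'_u$. Let $\Delta_u^+=T_u(x)-T^u_u$ at non-leaf anchors, and $\Delta_u^+=\Delta_u$ elsewhere. For a non-leaf $u\notin O$ of height $h$, with $w=w(u)$, the construction gives two facts.

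- The tensors $\Delta$ on $B(u)$ generate $\Delta_u^+$ at $u$, and they generate $\Delta$ on $Z(u)\setminus\{u\}$.
- For $\rho(u)\le r\le\log w$,
$$\sigma_h\eta^{wr}\max\big(\|G_{h,r}\Delta_u\|,\|G_{h,r}\Delta_u^+\|\big)\le\Gamma^we_u.\tag{8}$$

*Step 4: the pattern.* Put one token on each nonzero coordinate of $x$. Also put one token for each atom decoded in the plan, on the node to which that atom is attached. There are at most $3\ell k$ tokens. With these tokens, $\mathrm{load}(u)$ is at least each of the following: the ranks of $\Delta_u$ and $\Delta_u^+$, the number of nonzero tensors $\Delta$ on $B(u)$, and $q(u)$ when it is defined.

Define $H$ from the roots downward. A non-leaf node that is a root or has its parent in $H$ belongs to $H$ if it lies in $O$ or has load greater than its value of $w$. Then $O\subseteq H$. By (5) and Lemma 8 applied to $H\setminus O$,
$$\sum_{v\in H}w(v)\le8\ell^3k.$$
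Call a non-leaf node *light* if it lies outside $O$ and its load is at most its value of $w$. Every frontier node of $H$ is light or a leaf.

Keep all blocks at nodes of $H$. At each frontier node $v$ of $H$ with positive load, keep the blocks with $r\le r(v)=\lceil\log\mathrm{load}(v)\rceil$. The kept blocks form a pattern of size at most $16\ell^3kL+12\ell kL\le J$. It remains to bound the other blocks of $Sx-s'$.

*Step 5: the discarded blocks.* A frontier node of $H$ with load zero has $\Delta_v=0$, and a frontier leaf with positive load is kept. Let $v$ be any other frontier node of $H$, with height $h$ and $w=w(v)$. It is light, and $\rho(v)\le r(v)\le\log w$. By Lemma 5 and (8), its discarded blocks have total weighted norm at most
$$2\sigma_h\eta^{w(r(v)+1)}\|\Delta_v\|\le2\eta^w\Gamma^{w+1}e_v\le2\Gamma^{-3}e_v.$$

Now let $u$ be any light node, with height $h$ and $w=w(u)$. Use (2), then Lemma 5, then (8) with $r=\log w\le\ell$. This gives
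$$\sum_{u'\in B(u)}\|\Delta_{u'}\|\le\Gamma^w\|\Delta_u^+\|\le\frac{\Gamma^{2w+1}e_u}{\sigma_h\eta^{w\ell}}.$$
The blocks on $Z(u)\setminus\{u\}$ have total weighted norm at most $4\sigma_{h-1}$ times this, which is at most $4\eta^w\Gamma^{2w+1}e_u\le4\Gamma^{-3}e_u$.

The nodes of $B(u)$ are again light or leaves. So the strict descendants of the frontier of $H$ are covered by sets $Z(u)\setminus\{u\}$ with distinct light nodes $u$. By (7), all the discarded blocks together have weighted norm at most $6\Gamma^{-3}(\ell+6)e\le e/(2\Gamma)$. ∎

**Lemma 10.** *Let $\tau=2^\ell$ be sufficiently large, $k\ge1$ and $N\le k2^\tau/\tau$. There is a $(k,2^{O(\tau\ell^4)})$-sketch on $\mathbb R^N$ with $O(k\ell^7)$ rows. With additive error $\zeta$, it is decoded in time $2^{O(\tau\ell^3)}\mathrm{poly}(k,\log(2X/\zeta))$.*

**Proof.** Let $x=z-z_{tail(k)}$ and $t=\|z_{tail(k)}\|_1$.

If $k\le\tau$, one tree holds all the coordinates. Let $v$ be its root, and measure $G_{\tau,r}T_v(z)$ with $r=\lceil\log k\rceil$. Here $B(v)$ is the set of leaves, so Lemma 6 with $\|\xi\|\le t$ finishes the proof.

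If $k>\tau$, apply the measurements of Lemma 7 to $Sz$. There are $O(J)=O(k\ell^7)$ of them. Start from $\hat s=0$ and repeat the following three steps.

1. Compute $s'$ from $\hat s$ by Lemma 9.
2. Subtract the measurements of $s'$ from those of $Sz$, and estimate $Sz-s'$ by Lemma 7.
3. Let the new $\hat s$ be $s'$ plus this estimate.

By (4), $\|Sz-Sx\|_*\le4t$. So an error $e=\|\hat s-Sx\|_*$ is replaced by at most
$$\Gamma\Big(\frac e{2\Gamma}+4t\Big)+4t\le\frac e2+8\Gamma t.$$
After $i$ rounds, $e\le2^{2-i}X+16\Gamma t$. The leaf blocks of $\hat s$ then approximate $x$ with $\ell_1$ error at most $e/\sigma_0$. By (4), the approximation factor is $2^{O(\tau\ell^4)}$.

It remains to account for finite accuracy. Stopping the minimizations in Lemma 6 within $\zeta'$ of their optimal values replaces $\|\xi\|$ by $\|\xi\|+\zeta'$. Stopping the iteration in Lemma 7 adds $\zeta'$ to its error. Together these add at most $\mathrm{poly}(k,2^\tau)\zeta'$ to the recurrence for $e$. Every atom has coefficient at most $X$, so all the arrays have weighted norm at most $\mathrm{poly}(k,2^\tau)X$. Hence $O(\log(2kX/\zeta)+\tau\ell^4)$ rounds and bits of accuracy suffice. ∎

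#### E. The main theorems

**Theorem 11.** *Let $1\le k\le n$ and $R\ge4$, and put $m_0=k(1+\log(n/k)/\log R)$.*

*(a) There is a $(k,O(R))$-sketch on $\mathbb R^n$ with $O(m_0)$ rows.*

*(b) There is a $(k,O(R))$-sketch on $\mathbb R^n$ with $O(m_0(\log\log R)^{11})$ rows that is decoded, with additive error $\zeta$, in time $\mathrm{poly}(n,R,\log(2X/\zeta))$.*

**Proof.** For (a), combine Lemma 2, with $F=\sqrt R$, and Lemma 3.

For (b), if $R$ is below a suitable absolute constant, use Lemma 2 with $F=2$ and $B$ the identity. Otherwise take the largest $\tau=2^\ell$ with $C'\tau\ell^4\le\log R$, where $C'$ is the constant in the exponent of the factor in Lemma 10. Then $\ell\le\log\log R$ and $\tau=\Omega(\ell^{-4}\log R)$.

Lemma 2 with $F=2^{\tau/2}$ reduces the problem to sparsity $k'=O(m_0\ell^4)$ in dimension $O(k'2^{\tau/2})\le k'2^\tau/\tau$. Lemma 10 then uses $O(k'\ell^7)=O(m_0\ell^{11})$ rows, and $2^{O(\tau\ell^3)}\le\mathrm{poly}(R)$. ∎

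**Theorem 12.** *Fix $\alpha>0$. Let $0<\epsilon<1/2$, $k\ge1$ and $k,\epsilon^{-2}\le n^{1/2-\alpha}$, and put $\lambda=\log(4+\epsilon^2k)$. There is an $m\times n$ matrix $A$ such that, for every $x\in\mathbb R^n$, the product $Ax$ can be computed in time $O(n(\log(1/\epsilon)+\log\log n))$ and determines a vector $x'$ with*
$$\|x'-x\|_\infty\le\epsilon\|x_{tail(k)}\|_1.$$
*The number of rows can be taken to be:*

*(a) $m=O(\epsilon^{-2}\log n+(k\log n)/\lambda)$, with an exhaustive decoder;*

*(b) $m=O(\epsilon^{-2}\log n+(k\log n)(\log\lambda)^{11}/\lambda)$, with an efficient decoder and its additive tolerance $\zeta$.*

**Proof.** We may assume $n$ is large. Let $4\le R\le n$ be chosen below. Apply Lemma 2 with $F=n^\alpha$, followed by Theorem 11. This gives a $(k,C_1R)$-sketch $B$, for a constant $C_1\ge1$, with $O(k\log n/\log R)$ rows. In case (b) the row count has an extra factor $(\log\log R)^{11}$.

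The first factor of $B$ has $O(1)$ nonzeros per column. The second has at most $k^2n^\alpha\,\mathrm{polylog}\,n=O(n)$ entries. So $Bx$ is computed in time $O(n)$.

Let $A$ consist of $B$ and a matrix $A_0$ from Lemma 1 with $\delta\le\epsilon/(C_1R)$. Decode $y$ from $Bx$, estimate $x-y$ from $A_0x-A_0y$, and add $y$ back. The error in each coordinate is at most $\delta\|x-y\|_1\le\epsilon\|x_{tail(k)}\|_1$.

If $k\le(\epsilon^{-1}\log n)^{4a}$, take $R=4+(\epsilon^2k)^{1/4}$ and $\delta=\epsilon/(C_1R)$, and use Lemma 1(i). The number of rows of $A_0$ is
$$O\big((1+\sqrt{\epsilon^2k})\,\epsilon^{-2}\log n\big)=O\big(\epsilon^{-2}\log n+(k\log n)/\lambda\big).$$
The time bound holds because $\log(1/\delta)=O(\log(1/\epsilon)+\log\log n)$.

Otherwise take $R=k^{1/(4a)}$ and $\delta=k^{-1/(2a)}$. Then $C_1R\delta\le C_1\epsilon/\log n\le\epsilon$. Lemma 1(iii) gives at most $\sqrt k$ rows and time $O(n\log\log n)$.

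In both cases $\log R=\Theta(\lambda)$, which gives the stated bounds. ∎

**Corollary 13.** *Under the hypotheses of Theorem 12, fix $\beta>0$.*

1. *If $\epsilon<\epsilon_0$ and $k\ge\epsilon^{-2-\beta}$, the least possible number of rows is $\Theta(k\log n/\log k)$.*
2. *If $k=\lfloor\epsilon^{-2}\rfloor$ and $\epsilon\le n^{-\beta}$, then $O(\epsilon^{-2}\log n/\log\log n)$ rows suffice.*

*Both upper bounds hold with the sketching time of Theorem 12. Efficient decoding multiplies them by $(\log\log k)^{11}$ and $(\log\log\log n)^{11}$, respectively.*

**Proof.** In the first case $\epsilon^2k\ge k^{\beta/(2+\beta)}$. So $\lambda=\Theta(\log k)$ and $\epsilon^{-2}=O(k/\log k)$, and Theorem 12 matches (1).

In the second case, repeat the proof of Theorem 12 with $R=(\log n)^{1/4}$ and Lemma 1(ii). Then $B$ has $O(k\log n/\log\log n)$ rows, or $(\log\log\log n)^{11}$ times as many with efficient decoding. The matrix $A_0$ has $O(\epsilon^{-2}\sqrt{\log n})$ rows. ∎

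## What is claimed

1. For $k,\epsilon^{-2}\le n^{1/2-\alpha}$, the term $k\log(n/k)$ in Theorem 2 of [W] can be divided by $\lambda=\log(4+\epsilon^2k)$, with the same error guarantee and sketching time and an exhaustive decoder.
2. In that range, the resulting number of rows is optimal when $\epsilon<\epsilon_0$ and $k\ge\epsilon^{-2-\beta}$.
3. Efficient decoding, as defined in Section II, costs at most a factor $O((\log\lambda)^{11})$ in rows.

We do not determine the optimal number of rows when $k$ is near or below $\epsilon^{-2}$, nor whether the factor in item 3 can be removed.
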